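# A sharp lower bound for sketching skew-symmetric tensors with elementary tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary sketch compresses a tensor in $\wedge^d\mathbb F^m$ by recording its inner products with random elementary tensors. Let $\beta=1$ if $\mathbb F=\mathbb R$ and $\beta=2$ if $\mathbb F=\mathbb C$. Assume that $m\ge 2d$, $k\le m^2$, and $d\to\infty$. We show that an isotropic elementary sketch needs $k\,d^{1/\beta+o(1)}$ rows to retain a constant fraction of the norm on an unknown $k$-dimensional subspace, and that wedge products of Gaussian vectors attain this bound. In the worst case over generic inputs of any rank $r\ge2$, the lower bound already holds for the two subspaces used by Vannieuwenhoven's chiseling algorithm for Grassmann decomposition. We also find the exponent of the number of Gaussian wedge products needed for a two-sided embedding when $k$ is a power of $d$. Finally, every algorithm, adaptive or not, needs $\Omega(d^{1/(6\beta+2)})$ evaluations of an alternating form to estimate its norm within a constant factor.

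## 1 Introduction

A skew-symmetric tensor $T\in\wedge^d\mathbb F^m$, with $\mathbb F=\mathbb R$ or $\mathbb C$, has $N=\binom md$ coordinates. It is *elementary* if it is a nonzero wedge product $v_1\wedge\dots\wedge v_d$. An *elementary sketch* with $s$ rows is a random linear map

$$S:\wedge^d\mathbb F^m\to\mathbb F^s,\qquad T\mapsto\big(\langle B_1,T\rangle,\dots,\langle B_s,T\rangle\big),$$

where each $B_i$ is elementary or zero. The joint distribution of the $B_i$, including their norms, is arbitrary, but it may not depend on the data. The sketch is *isotropic* if $\mathbb E\|ST\|^2=\|T\|^2$ for all $T$.

There are two reasons to consider this class. First, a row is stored with $dm$ numbers and is applied by $d$ contractions in intrinsic coordinates. Second, $\langle v_1\wedge\dots\wedge v_d,T\rangle$ is one value of the alternating form represented by $T$. Elementary sketches therefore remain available when $T$ is too large to store and can only be evaluated.

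The basic example is the *wedge sketch*, whose rows are

$$B_i=\frac{g_{i1}\wedge\dots\wedge g_{id}}{\sqrt{s\cdot d!}}$$

with independent standard Gaussian vectors $g_{ij}$.

For a subspace $U\subset\wedge^d\mathbb F^m$, let

$$\lambda(S,U):=\min\{\|ST\|^2 : T\in U,\ \|T\|=1\}.$$

This article asks how many rows an isotropic elementary sketch needs if $\lambda(S,U)$ is to be bounded below, with good probability, for each fixed $U$ of dimension $k$. This is the *oblivious subspace injection* property of Camaño, Epperly, Meyer, and Tropp [6]. Isotropy prevents the amplification of noise on average, and the bound on $\lambda$ preserves the signal.

### Connection to Grassmann decomposition

Building on [5], Vannieuwenhoven [17] gave an algorithm that decomposes a generic sum $A$ of $r\le m/d$ elementary tensors. Put $n=dr$. Step S0 of the algorithm compresses $A$ to $\wedge^d\mathbb F^n$ using a flattening of rank $n$. Steps S1 and S2 compute the kernel of the *chisel*

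$$\delta_A:\mathbb F^{n\times n}\to\wedge^d\mathbb F^n,\qquad X\mapsto\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\wedge^d(I+tX)\,A .$$

Both maps have small rank and a very large codomain, and S0 and S1 dominate the running time for large $d$. The discussion of S0 in [17, Section 5.1] raises the open problem of finding efficient randomized sketches for symmetric and skew-symmetric tensors in intrinsic coordinates. We treat the skew-symmetric case and determine how far elementary sketches can compress these two maps. An improvement of [17] in a different direction, to larger ranks for $d=3$, was obtained in [15].

### Related sketches

The wedge sketch is the Gaussian Khatri–Rao sketch restricted to skew-symmetric tensors. On general tensors, that sketch suffers from an exponential dependence on the order [1, 6, 11]. Meyer and Avron [11] also showed that complex vectors perform better than real ones in that setting. Meyer, Swartworth, and Woodruff [12] proved exponential lower bounds for adaptive Kronecker-product queries, assuming that the queries are well conditioned.

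Skew-symmetry is known to help. Second moments of squared overlaps have been used for norm estimation with fermionic Gaussian states [4] and for anticoncentration in fermion sampling [13]. For the wedge sketch, a second-moment argument leads to about $kd^2$ real rows or $kd$ complex rows. The correct oversampling factors turn out to be the square roots of these. I know of no earlier lower bound for general elementary sketches beyond $s\ge k$.

### Contributions

Let $\beta=1$ for $\mathbb R$ and $\beta=2$ for $\mathbb C$. The following statements assume $m\ge2d$ and $k\le m^2$, and they are asymptotic in $d$.

The main result is Theorem 4.3. To achieve $\lambda(S,U)\ge\alpha$ for a fixed $\alpha\in(0,1)$ with probability tending to one, the optimal size of an isotropic elementary sketch is

$$s=k\,d^{1/\beta}\exp\Big(\big(\Phi^{-1}(\alpha)+o(1)\big)\sqrt{\tfrac2\beta\log d}\,\Big),$$

where $\Phi$ is the standard normal distribution function. With only $kd^b$ rows, $0<b<1/\beta$, the best attainable value of $\lambda$ is $d^{-(\beta^{-1/2}-\sqrt b)^2+o(1)}$. The wedge sketch is optimal in both regimes. In particular, complex rows save a factor $d^{1/2+o(1)}$ even on real data.

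Theorem 5.1 applies this to chiseling. At every rank $r\ge2$, in the worst case over generic inputs, the optimal sizes are $nd^{1/\beta+o(1)}$ for the flattening and $n^2d^{1/\beta+o(1)}$ for the chisel.

Theorem 6.2 concerns two-sided embeddings by the wedge sketch. For $k=\lfloor d^a\rfloor$ with fixed $a>0$, and $m\ge2d+k$, the required size is $d^{(\sqrt a+\beta^{-1/2})^2+o(1)}$.

Theorem 7.2 allows adaptive evaluations and arbitrary postprocessing. It shows that estimating a norm within a constant factor takes $\Omega(d^{1/(6\beta+2)})$ evaluations, with no conditioning assumption on the queries. This last bound does not match our upper bound $d^{1/\beta+o(1)}$.

### Outline

Section 2 fixes notation and recalls standard estimates. Section 3 analyzes the wedge sketch, and Section 4 proves the matching lower bound. Chiseling is treated in Section 5, embeddings in Section 6, and adaptive algorithms in Section 7. Section 8 lists the remaining questions.

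## 2 Preliminaries

### 2.1 Multilinear algebra concepts

The monomials $e_{i_1}\wedge\dots\wedge e_{i_d}$ with $i_1<\dots<i_d$ are declared orthonormal. Inner products are linear in the second argument. The contraction $\iota_v$ is the adjoint of $R\mapsto v\wedge R$. It satisfies

$$\|\iota_vT\|\le\|v\|\|T\|\qquad\text{and}\qquad\sum_{a=1}^m\|\iota_{e_a}T\|^2=d\|T\|^2. \tag{2.1}$$

A *rotation* is an orthogonal or unitary matrix $O$, depending on the field. It acts on tensors through $\wedge^dO$. A *uniform elementary tensor* is the image of $e_1\wedge\dots\wedge e_d$ under a Haar-distributed rotation. The letter $C$ denotes absolute constants, whose values may change.

### 2.2 Probabilistic concepts

A standard Gaussian vector has independent centered entries with $\mathbb E|g_a|^2=1$, circularly symmetric if $\mathbb F=\mathbb C$.

For nonnegative random variables, write $X\preceq Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every continuous convex $\varphi$ of polynomial growth. The inequality is reversed for concave $\varphi$. The relation is preserved when both sides are multiplied by an independent nonnegative variable with finite moments. If $X_l\preceq Y$ for all $l$, then every convex combination of the $X_l$ is also $\preceq Y$.

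We use three published estimates.

1. *Relative deviations* [2; 3, Theorem 5.1]. Suppose a class of sets induces at most $M$ subsets on any $2s$ points. Let $P_s$ be the empirical measure of $s$ independent samples from $P$. With probability at least $1-\gamma$, every set $E$ in the class satisfies
$$P(E)-P_s(E)\le2\sqrt{P(E)\log(4M/\gamma)/s}.$$
2. *Warren's bound* [7]. A list of $q\ge v$ real polynomials of degree at most two in $v$ variables has at most $(16eq/v)^v$ sign patterns.
3. *Matrix Chernoff* [16, Theorem 1.1]. Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$. Suppose its mean has spectrum in $[1-\eta,1]$ with $\eta\le1/2$. For $0<\epsilon<1$, the sum has spectrum in $[(1-\epsilon)(1-\eta),1+\epsilon]$ with probability at least $1-2k\exp(-\epsilon^2/(6R))$.

### 2.3 Gaussian determinants

Let $X_1,X_2,\dots$ be independent, with $X_j$ distributed as $\|g\|^2/j$ for a standard Gaussian $g\in\mathbb F^j$. Thus $X_j$ is a gamma variable of shape $\beta j/2$ and mean one, and $\mathbb EX_j^2=1+2/(\beta j)$. Put $Z_0=1$ and

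$$Z_d:=X_1\cdots X_d,\qquad \Psi(t):=\mathbb E\min(Z_d,t),\qquad \mu:=\frac{\log d}{\beta}.$$

Gram–Schmidt orthogonalization and rotation invariance give

$$g_1\wedge\dots\wedge g_d=\sqrt{d!\,N\rho}\;B, \tag{2.2}$$

where $B$ is a uniform elementary tensor and $\rho$ is independent of $B$ and distributed as $X_{m-d+1}\cdots X_m$. Hence $\mathbb E\rho=1$. If $m\ge2d$, then $\mathbb E\rho^2\le e^2$, and Hölder's inequality gives $\mathbb E\sqrt\rho\ge1/e$.

The variable $Z_d$ is the normalized squared modulus of a Gaussian determinant; see [8]. We need its classical log-normal behavior in the following form.

**Lemma 2.1 (Determinant asymptotics).** *Fix $p>0$ and $z\in\mathbb R$, and put $t_p=e^{(2p-1)\mu}$. As $d\to\infty$:*

1. *$\mathbb EZ_d^p=\Theta(e^{\mu p(p-1)})$.*
2. *$\mathbb P(Z_d\ge t_p)\ge e^{-\mu p^2-o(\mu)}$, and the same holds for $X_2\cdots X_d$.*
3. *If $p<1$, then $\Psi(t_p)=e^{-\mu(1-p)^2+o(\mu)}$.*
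4. *If $\log t=\mu+(z+o(1))\sqrt{2\mu}$, then $\Psi(t)\to\Phi(z)$.*

*Proof.* The function $\Lambda(p)=\log\mathbb EZ_d^p$ vanishes at $0$ and $1$. Since $1/y\le(\log\Gamma)''(y)\le1/y+1/y^2$, we have

$$\Lambda''(p)=\sum_{j=1}^d(\log\Gamma)''(\beta j/2+p)=2\mu+O(1)$$

uniformly for bounded $p\ge0$. Hence $\Lambda(p)=\mu p(p-1)+O(1)$, which is (1), and $\Lambda'(p)=\log t_p+O(1)$.

Let $\mathbb P_p$ be the probability measure with density $e^{-\Lambda(p)}Z_d^p$. Under it, the moment generating function of $\log(Z_d/t_p)/\sqrt{2\mu}$ converges to that of a standard normal variable. So the event $t_p\le Z_d\le t_pe^{\sqrt{2\mu}}$ has $\mathbb P_p$-probability bounded below. On this event the density is at most $e^{\mu p^2+o(\mu)}$, which proves (2). Omitting $X_1$ changes $\Lambda''$ by only $O(1)$.

Statement (3) follows from $t\,\mathbb P(Z_d\ge t)\le\Psi(t)\le t^{1-p}\mathbb EZ_d^p$. Finally, $\Psi(t)$ is the $\mathbb P_1$-expectation of $\min(1,t/Z_d)$, so (4) follows from the normal limit. ∎

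## 3 The wedge sketch

We first show that elementary tensors are the worst inputs for a single row. This is an inequality of Lieb–Wehrl type; compare [10] for symmetric tensors and [14] for integer moments over $\mathbb C$. The skew-symmetric case has a short proof, for which I claim no priority.

**Lemma 3.1 (Domination).** *Let $m\ge d$, let $T\in\wedge^d\mathbb F^m$ have unit norm, and put $Z_T=|\langle g_1\wedge\dots\wedge g_d,T\rangle|^2/d!$. If $B$ is a uniform elementary tensor, then*

$$N|\langle B,T\rangle|^2\preceq Z_T\preceq Z_d .$$

*If $T$ is elementary, then $Z_T$ has the law of $Z_d$.*

*Proof.* The first relation follows from (2.2) and Jensen's inequality. For the second, use induction on $d$, the case $d=0$ being trivial. With $T'=\iota_{g_1}T/\|\iota_{g_1}T\|$, we have

$$Z_T=\frac{\|\iota_{g_1}T\|^2}{d}\cdot\frac{|\langle g_2\wedge\dots\wedge g_d,T'\rangle|^2}{(d-1)!}.$$

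Conditioning on $g_1$ gives $Z_T\preceq Z_{d-1}\|\iota_{g_1}T\|^2/d$, with independent factors.

By (2.1), $\|\iota_{g}T\|^2$ is distributed as $\sum_ac_a|g_a|^2$ for some $c\in[0,1]^m$ with $\sum_ac_a=d$. For convex $\varphi$, the function $c\mapsto\mathbb E\varphi(\sum_ac_a|g_a|^2/d)$ is convex on this polytope, so it is maximal at a vertex. The vertices are zero-one vectors, and there the argument of $\varphi$ has the law of $X_d$. Thus $Z_T\preceq Z_{d-1}X_d$.

If $T$ is elementary, then $c$ is a vertex and $T'$ is elementary, so every step is an equality in law. ∎

Taking $\varphi(x)=\pm x$ shows that the wedge sketch is isotropic. We pass from one tensor to a subspace by a small-ball argument in the style of [9].

**Proposition 3.2 (Injectivity).** *Let $S$ be the wedge sketch with $s\ge k$ rows, and let $1\le\dim U\le k$. For $t>0$ and $\epsilon,\gamma\in(0,1)$, with probability at least $1-\gamma$,*

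$$\lambda(S,U)\ge(1-\epsilon)\Psi(t)-\frac{t\ell}{\epsilon s},\qquad\text{where }\ \ell=3k\log\frac{Cs}{k}+\log\frac4\gamma .$$

*Proof.* Consider the events $\{Z_T>u\}$ with $T\in U$ and $u\in\mathbb R$. For a fixed row, each event is a quadratic inequality in at most $2k+1$ real parameters. By Warren's bound, these events induce at most $(Cs/k)^{3k}$ subsets on $2s$ rows.

The relative deviation inequality and $2\sqrt{xy}\le\epsilon x+y/\epsilon$ show that, with probability at least $1-\gamma$,

$$P_s(Z_T>u)\ge(1-\epsilon)\mathbb P(Z_T>u)-\frac{\ell}{\epsilon s}$$

for all unit $T\in U$ and all $u$. Integrate over $0\le u\le t$. The integral on the left is at most $\|ST\|^2$. On the right, $\mathbb E\min(Z_T,t)\ge\Psi(t)$ by Lemma 3.1. ∎

## 4 A lower bound for all elementary sketches

From now on, $m\ge2d$. We look for a large subspace on which a typical elementary row is small in all directions simultaneously. The few rows that are large can then be annihilated by passing to their common kernel.

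### 4.1 Reduction to levels

Fix a $d$-dimensional subspace $V\subset\mathbb F^m$. It induces an orthogonal decomposition into *levels*,

$$\wedge^d\mathbb F^m=L_0\oplus\dots\oplus L_d,\qquad L_j=\wedge^{d-j}V\otimes\wedge^jV^\perp .$$

Let $\Pi_j$ be the orthogonal projector onto $L_j$, and let $N_j=\binom dj\binom{m-d}j$ be its rank. For a uniform elementary tensor $B$, define

$$Y_j:=\frac N{N_j}\|\Pi_jB\|^2 .$$

**Lemma 4.1 (Level energies).** *For every tensor $T$,*

$$\mathbb E\big[N|\langle B,T\rangle|^2\ \big|\ Y_0,\dots,Y_d\big]=\sum_j\|\Pi_jT\|^2\,Y_j. \tag{4.1}$$

*Moreover, for $t>0$ and $0<\epsilon<1$,*

$$\mathbb E\min(Y_j,t)\le\frac{\Psi(70t/\epsilon)}{1-\epsilon}\qquad(0\le j\le2), \tag{4.2}$$

$$\mathbb E\sqrt{Y_j}\le C\Big(\frac{(j+1)^2}{d}\Big)^{1/(4\beta)}\qquad(0\le j\le d). \tag{4.3}$$

*Proof.* We may take $V=\operatorname{span}(e_1,\dots,e_d)$. Rotations preserving $V$ change neither the law of $B$ nor the values $Y_j$. Average $BB^*$ over these rotations. Invariance under coordinate sign changes makes the average diagonal in the monomial basis. Invariance under permutations makes it constant on each level. The average is therefore $\sum_j(Y_j/N)\Pi_j$, which proves (4.1).

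The other two statements will follow from

$$Z_d\preceq Y_j\,\zeta_j,\qquad \zeta_j:=\rho\,Z_jZ_j', \tag{4.4}$$

where $Z_j'$ is a copy of $Z_j$ and all four factors are independent.

To prove (4.4), take uniform elementary tensors $F\in\wedge^{d-j}V$ and $G\in\wedge^jV^\perp$, independent of each other and of $B$ and $\rho$. The tensor $F\wedge G$ is elementary and has unit norm. So $\rho N|\langle B,F\wedge G\rangle|^2$ has the law of $Z_d$.

Condition on $B$, and write $\Pi_jB=\sum_lR_l\wedge G_l$ with $(G_l)$ an orthonormal basis of $\wedge^jV^\perp$. For fixed $F$, Lemma 3.1 applied to $G$ gives

$$\binom{m-d}j|\langle B,F\wedge G\rangle|^2\preceq Z_j\sum_l|\langle R_l,F\rangle|^2 .$$

Hodge duality in $V$ turns $F$ into a uniform elementary tensor of order $j$. A second application of Lemma 3.1 therefore gives $\binom dj|\langle R_l,F\rangle|^2\preceq\|R_l\|^2Z_j'$. Taking a convex combination over $l$, we obtain

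$$N_j|\langle B,F\wedge G\rangle|^2\preceq\|\Pi_jB\|^2Z_jZ_j'.$$

Multiplication by $\rho N/N_j$ and averaging over $B$ prove (4.4).

Since $\min(xy,th)\ge\min(x,t)\min(y,h)$, relation (4.4) implies

$$\Psi(th)\ge\mathbb E\min(Y_j,t)\cdot\mathbb E\min(\zeta_j,h).$$

For $j\le2$ we have $\mathbb E\zeta_j=1$ and $\mathbb E\zeta_j^2\le36e^2$. The inequality $\min(y,h)\ge y-y^2/(4h)$ gives $\mathbb E\min(\zeta_j,h)\ge1-70/h$. Choosing $h=70/\epsilon$ proves (4.2).

Finally, (4.4) gives $\mathbb E\sqrt{Z_d}\ge\mathbb E\sqrt{Y_j}\cdot\mathbb E\sqrt\rho\cdot(\mathbb E\sqrt{Z_j})^2$. Lemma 2.1(1) with $p=1/2$, applied in orders $d$ and $j$, yields (4.3). ∎

### 4.2 The key estimate

Taking the trace shows that every isotropic sketch satisfies

$$\mathbb E\sum_i\|B_i\|^2\le N. \tag{4.5}$$

This is the only consequence of isotropy that we use.

**Proposition 4.2 (Obstruction).** *Let $S$ be an elementary sketch with $s$ rows satisfying (4.5). Let $U_0\subset L_0\oplus L_1\oplus L_2$ have dimension $k\ge1$, and let $O$ be a Haar rotation independent of $S$. For $\alpha,t>0$ and $0<\epsilon<1$,*

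$$\mathbb P\big(\lambda(S,OU_0)\ge\alpha\big)\le\frac{\Psi(70t/\epsilon)}{1-\epsilon}\left(\frac1{(1-\epsilon)\alpha}+\frac{3s}{\epsilon kt}\right).$$

*Proof.* Write $\psi=\Psi(70t/\epsilon)/(1-\epsilon)$, and ignore zero rows. Conditionally on $S$, each $O^{-1}B_i/\|B_i\|$ is a uniform elementary tensor. Call row $i$ *heavy* if one of its level energies $Y_0,Y_1,Y_2$ exceeds $t$, and *light* otherwise. By (4.2), the number $H$ of heavy rows satisfies $\mathbb EH\le3s\psi/t$.

Let $T_1,\dots,T_k$ be an orthonormal basis of $U_0$, and put

$$W=\sum_{i\text{ light}}\ \sum_{l=1}^k|\langle B_i,OT_l\rangle|^2 .$$

Lightness depends only on the level energies. By (4.1) and (4.2), the conditional expectation of the contribution of row $i$ is at most $k\psi\|B_i\|^2/N$. Thus $\mathbb EW\le k\psi$.

Suppose that $H\le\epsilon k$ and $\lambda(S,OU_0)\ge\alpha$. The heavy rows vanish on a subspace of $OU_0$ of dimension at least $(1-\epsilon)k$. Summing $\|ST\|^2$ over an orthonormal basis of that subspace gives $W\ge(1-\epsilon)k\alpha$. The result follows from Markov's inequality for $H$ and $W$. ∎

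The proof uses only the marginal law of each row. This is why dependence between the rows cannot help.

### 4.3 The optimal size

Propositions 3.2 and 4.2 involve the same function $\Psi$, so they give matching bounds.

**Theorem 4.3.** *Let $d\to\infty$, and let $m\ge2d$ and $1\le k\le m^2$ vary arbitrarily with $d$. Below, $U$ denotes a $k$-dimensional subspace of $\wedge^d\mathbb F^m$.*

1. *Fix $z\in\mathbb R$ and $\alpha\in(0,1]$, and let $s=\lceil k\exp(\mu+z\sqrt{2\mu})\rceil$. For each $U$, the wedge sketch with $s$ rows satisfies $\lambda(S,U)\ge\Phi(z)-o(1)$ with probability $1-o(1)$. Conversely, for every isotropic elementary sketch with at most $s$ rows, some $U$ satisfies*
$$\mathbb P(\lambda(S,U)\ge\alpha)\le\Phi(z)/\alpha+o(1).$$

2. *Fix $0<b<1/\beta$ and $\eta>0$. Let $s=\lceil kd^b\rceil$ and $\theta=(\beta^{-1/2}-\sqrt b)^2$. For each $U$, the wedge sketch with $s$ rows satisfies $\lambda(S,U)\ge d^{-\theta-\eta}$ with probability $1-o(1)$. Conversely, for every isotropic elementary sketch with at most $s$ rows, some $U$ satisfies*
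$$\mathbb P(\lambda(S,U)\ge d^{-\theta+\eta})=o(1).$$

*In both converses, isotropy can be weakened to (4.5), and $U$ can be taken to be a rotation of any prescribed $k$-dimensional subspace of $L_0\oplus L_1\oplus L_2$.*

*Proof.* For large $d$ we have $N_2\ge m^2$, so a subspace $U_0$ as in Proposition 4.2 exists. A probability bound averaged over $O$ holds for at least one rotation.

For (1), put $u=\exp(\mu+z\sqrt{2\mu})$. Apply Proposition 3.2 with $\epsilon=\gamma=1/\mu$ and $t=u/\mu^3$. Then $\ell=O(k\mu)$, the subtracted term is $O(1/\mu)$, and $\Psi(t)\to\Phi(z)$ by Lemma 2.1(4). For the converse, apply Proposition 4.2 with $\epsilon=1/\mu$ and $t=u\mu^2$. Now $s/(\epsilon kt)\to0$ and $\Psi(70t/\epsilon)\to\Phi(z)$.

For (2), put $p_0=\sqrt{\beta b}<1$, so that $d^b=e^{\mu p_0^2}$ and $d^{-\theta}=e^{-\mu(1-p_0)^2}$. For fixed $0<p<1$, Lemma 2.1(3) gives

$$\frac{s\,\Psi(t_p)}{k\,t_p}=e^{\mu(p_0^2-p^2)+o(\mu)}. \tag{4.6}$$

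First take $p$ slightly below $p_0$. In Proposition 3.2, choose $t=t_p$, $\epsilon=1/2$, and $\gamma=1/\mu$. By (4.6), the subtracted term is $o(\Psi(t_p))$. This gives the bound for the wedge sketch.

Next take $p$ slightly above $p_0$. In Proposition 4.2, choose $t=t_p$, $\epsilon=1/2$, and $\alpha=d^{-\theta+\eta}$. We have $\Psi(140t_p)\le140\Psi(t_p)=o(\alpha)$, and (4.6) tends to zero. Both terms of the bound therefore vanish. ∎

## 5 Sketching the chiseling algorithm

Let $A=\sum_{i=1}^rv_{i1}\wedge\dots\wedge v_{id}$, where the $n=dr$ vectors $v_{ia}$ are linearly independent. Let $\omega_{ia}$ be the $i$th wedge product with $v_{ia}$ omitted. Using the dual basis of the $v_{ia}$, one finds that the images of the flattening $v\mapsto\iota_vA$ and of the chisel are

$$\mathcal F_A=\operatorname{span}\{\omega_{ia}\}\qquad\text{and}\qquad\operatorname{Im}\delta_A=\operatorname{span}\{w\wedge\omega_{ia}:w\in\mathbb F^n\}.$$

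For the chisel we take $m=n$, as in [17] after compression.

If $\lambda(S,\operatorname{Im}\delta_A)\ge\alpha>0$, then $S\delta_A$ has the same kernel as $\delta_A$, and each nonzero singular value retains at least a fraction $\sqrt\alpha$ of its size. If $S$ is isotropic, a fixed perturbation $E$ of the tensor satisfies $\mathbb E\|S\delta_E\|_F^2=\|\delta_E\|_F^2$. Each row of $S\delta_A$ can be computed from $dn$ evaluations of $A$.

One might hope that these special subspaces are easier to sketch than arbitrary ones. In the worst case, they are not.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$. Let $d\to\infty$, with $r\ge2$ arbitrary and $n=dr$. Consider the least size of an isotropic elementary sketch that achieves $\lambda(S,U)\ge\alpha$ with probability at least $9/10$ for each generic $A$ of Grassmann rank $r$. Up to a factor $\exp(O(\sqrt{\log d}))$ in either direction, this size is*

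1. *$nd^{1/\beta}$ for $U=\mathcal F_A\subset\wedge^{d-1}\mathbb F^m$, where $m\ge n$;*
2. *$n^2d^{1/\beta}$ for $U=\operatorname{Im}\delta_A\subset\wedge^d\mathbb F^n$.*

*The wedge sketch attains both bounds.*

Here "generic" allows any fixed proper algebraic subset of the tensors of that rank to be excluded.

*Proof.* The dimensions of the two spaces are at most $n$ and $n^2$. The upper bounds follow from Theorem 4.3(1) with $\Phi(z)>\alpha$.

For the lower bounds, label $n$ coordinate vectors as $e_{ia}$ and let

$$v_{1a}=e_{1a},\qquad v_{ia}=e_{1a}+\tau e_{ia}\quad(i\ge2).$$

These vectors are independent for $\tau\ne0$. Put $\eta_{1a}=\omega_{1a}$, and for $i\ge2$ put

$$\eta_{ia}=\lim_{\tau\to0}\frac{\omega_{ia}-\omega_{1a}}\tau .$$

The latter is the sum, over $c\ne a$, of the monomials obtained from $\omega_{1a}$ by replacing $e_{1c}$ with $e_{ic}$. Such a monomial determines $i$, $c$, and $a$. The $n$ tensors $\eta_{ia}$ thus have disjoint nonempty supports. They lie in levels at most two relative to $\operatorname{span}(e_{11},\dots,e_{1,d-1})$. In case (1), let $U_0$ be their span.

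The tensors $e_{lb}\wedge\eta_{ia}$ with $l>i$ also have disjoint nonempty supports. They lie in levels at most two relative to $\operatorname{span}(e_{11},\dots,e_{1d})$. There are $d^2\binom r2\ge n^2/4$ of them. In case (2), let $U_0$ be their span.

Fix a rotation $O$ and a sequence $\tau_\nu\to0$. Perturb the vectors $Ov_{ia}$ by $o(\tau_\nu)$ to obtain generic tensors $A_\nu$. Every element of $OU_0$ is then a limit of elements of the corresponding spaces $U_\nu=\mathcal F_{A_\nu}$ or $U_\nu=\operatorname{Im}\delta_{A_\nu}$.

If a realization of $S$ satisfies $\lambda(S,U_\nu)\ge\alpha$ for infinitely many $\nu$, then it satisfies $\lambda(S,OU_0)\ge\alpha$. By Fatou's lemma, the latter event has probability at least $9/10$. This holds for every $O$. The converse in Theorem 4.3(1), with $\Phi(z)<9\alpha/10$, now gives the lower bounds. ∎

This construction uses nearly coinciding terms. For bounded $r$, the chisel bound also holds when the terms have mutually orthogonal supports. Indeed, $\operatorname{Im}\delta_A$ always contains the tangent space $L_0\oplus L_1$ at the first term, whose dimension exceeds $n^2/(2r)$.

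## 6 Two-sided embeddings

Fix $K>1$. A sketch is an *embedding for dimension $k$* if, for each $k$-dimensional $U$, with probability at least $9/10$,

$$K^{-1}\|T\|^2\le\|ST\|^2\le K\|T\|^2\qquad\text{for all }T\in U.$$

For embeddings, the lower bound needs no isotropy.

**Corollary 6.1.** *Let $m\ge2d$ and $k\le m^2$. Every elementary embedding for dimension $k$ has at least $kd^{1/\beta}\exp(-O_K(\sqrt{\log d}))$ rows.*

*Proof.* Put $w=\sum_i\|B_i\|^2/N$, and let $T$ be uniform on the unit sphere. Given $S$, the variable $\|ST\|^2$ has mean $w$ and second moment at most $3w^2$. By the Paley–Zygmund inequality, it exceeds $w/10$ with probability at least $0.27$. Hence $\mathbb P(w>10K)\le0.1/0.27<0.4$.

The sketch $S'=S\,\mathbf 1_{w\le10K}/\sqrt{10K}$ satisfies (4.5). For each $U$, it has $\lambda(S',U)\ge1/(10K^2)$ with probability at least $1/2$. Apply Theorem 4.3(1) with $\Phi(z)<1/(20K^2)$. ∎

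The wedge sketch needs more rows than this, because a single very large row can violate the upper inequality.

**Theorem 6.2.** *Fix $a>0$ and $K>1$. Let $k=\lfloor d^a\rfloor$ and $m\ge2d+k$. The least $s$ for which the wedge sketch is an embedding for dimension $k$ is $d^{(\sqrt a+\beta^{-1/2})^2+o(1)}$.*

*Proof.* In an orthonormal basis of $U$, the rows of $\sqrt s\,S$ are independent copies of a vector $y\in\mathbb F^k$ with $\mathbb Eyy^*=I$. Put $\bar Z=\|y\|^2/k$. Lemma 3.1 gives $\bar Z\preceq Z_d$.

*Upper bound.* Fix $p>1+\sqrt{\beta a}$. For a unit vector $x$, Hölder's inequality gives

$$\mathbb E\big[|y^*x|^2\,\mathbf 1_{\bar Z>t_p}\big]\le t_p^{1-p}\,\mathbb EZ_d^p=:\eta=O(e^{-\mu(p-1)^2}).$$

Averaging over a basis shows that $\mathbb P(\bar Z>t_p)\le\eta/t_p$.

Take $s=\lceil kt_p\log^2d\rceil$. The probability that some row has $\bar Z>t_p$ is $O(k\eta\log^2d)=o(1)$. The matrices $s^{-1}yy^*\mathbf 1_{\bar Z\le t_p}$ have norm at most $\log^{-2}d$, and the mean of their sum has spectrum in $[1-\eta,1]$. Matrix Chernoff gives the embedding property. As $p$ decreases to $1+\sqrt{\beta a}$, the exponent $a+(2p-1)/\beta$ decreases to $(\sqrt a+\beta^{-1/2})^2$.

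*Lower bound.* Suppose that, along a subsequence, embeddings exist with $s=d^{b+o(1)}$ and $b<(\sqrt a+\beta^{-1/2})^2$. Corollary 6.1 gives $b\ge a+1/\beta$, so $(\sqrt b-\beta^{-1/2})^2<a$. We can therefore choose $p$ slightly below $\sqrt{\beta b}$ with $(2p-1)/\beta>b-a$.

Take $U=e_1\wedge\dots\wedge e_{d-1}\wedge\operatorname{span}(e_d,\dots,e_{d+k-1})$. Expanding the determinants along their last columns shows that $y$ has the law of $\sqrt{X_2\cdots X_d}\,g$, with $g$ an independent standard Gaussian vector in $\mathbb F^k$.

Since $p^2/\beta<b$, Lemma 2.1(2) shows that, with probability tending to one, some row has $X_2\cdots X_d\ge t_p$ and $\|g\|^2\ge k/2$. Then $\|S|_U\|^2\ge kt_p/(2s)\to\infty$, a contradiction. ∎

## 7 Adaptive evaluations

Now let an algorithm choose each elementary tensor $B_i$ after seeing the earlier values $\langle B_l,T\rangle$. It may process the answers in any way. Its task is to estimate $\|T\|$, as is needed to check the residual of a computed decomposition.

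Nearly dependent queries are the main difficulty. Their differences give access to tensors that are not elementary, at no loss of accuracy. The next lemma controls all such combinations: after splitting into $s$ pieces, their high levels are exponentially damped.

**Lemma 7.1 (Spans of elementary tensors).** *Let $B_1,\dots,B_s$ be elementary, with $B_i\in\wedge^dV_i$ and $\dim V_i=d$. Let $D_i$ multiply level $j$ relative to $V_i$ by $(1-1/s)^{j/2}$. Every $R\in\operatorname{span}(B_1,\dots,B_s)$ can be written as*

$$R=\sum_{i=1}^sD_iR_i\qquad\text{with}\qquad\sum_{i=1}^s\|R_i\|^2\le\|R\|^2. \tag{7.1}$$

*Consequently, if $m\ge2d$, $\Pi$ is the orthogonal projector onto this span, and $A$ is a uniform elementary tensor, then*

$$\mathbb E\sqrt N\,\|\Pi A\|\le C\,\big(s^{6\beta+2}/d\big)^{1/(4\beta)}. \tag{7.2}$$

*Proof.* Let $P_i$ be the orthogonal projector onto $V_i^\perp$, so that $D_i=\wedge^d\big((I-P_i/s)^{1/2}\big)$. Define an isometry $J:\mathbb F^m\to(\mathbb F^m)^{s+1}$ by

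$$Jv=\Big(\big(I-\tfrac1s\textstyle\sum_iP_i\big)^{1/2}v,\ \tfrac1{\sqrt s}P_1v,\ \dots,\ \tfrac1{\sqrt s}P_sv\Big).$$

Number the blocks $0,\dots,s$. Block $i$ vanishes on $V_i$, so every monomial of $(\wedge^dJ)B_i$ avoids block $i$. Hence every monomial of $(\wedge^dJ)R$ avoids at least one of the blocks $1,\dots,s$.

Group these monomials by the first such block. This gives an orthogonal decomposition $(\wedge^dJ)R=\sum_iH_i$. If $E_i$ is the coordinate projector that sets block $i$ to zero, then

$$R=\sum_i\wedge^d(J^*E_i)\,H_i .$$

Since $J^*E_iJ=I-P_i/s$, polar decomposition gives $J^*E_i=(I-P_i/s)^{1/2}M_i$ with $\|M_i\|\le1$. The tensors $R_i=(\wedge^dM_i)H_i$ satisfy (7.1).

Apply (7.1) to each member $R^{(l)}$ of an orthonormal basis of the span. Let $w_{ij}$ be the sum over $l$ of the squared norm of level $j$ of $R_i^{(l)}$, relative to $V_i$. Then $\sum_{i,j}w_{ij}\le s$. The triangle inequality, conditional Jensen, and (4.1) give

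$$\mathbb E\sqrt N\|\Pi A\|\le\sum_i\mathbb E\Big(N\sum_l|\langle A,D_iR_i^{(l)}\rangle|^2\Big)^{1/2}\le\sum_{i,j}\sqrt{w_{ij}}\,e^{-j/(2s)}\,\mathbb E\sqrt{Y_j}.$$

By (4.3) and the Cauchy–Schwarz inequality, the last sum is at most

$$C\,d^{-1/(4\beta)}\sqrt s\,\Big(s\sum_{j\ge0}e^{-j/s}(j+1)^{1/\beta}\Big)^{1/2}\le C\,d^{-1/(4\beta)}s^{3/2+1/(2\beta)}.$$

This is (7.2). ∎

**Theorem 7.2.** *Fix $K>1$ and let $m\ge2d$. Suppose that a randomized adaptive algorithm uses at most $s$ exact elementary evaluations and, for every $T\in\wedge^d\mathbb F^m$, outputs a number in $[\|T\|/K,K\|T\|]$ with probability at least $9/10$. Then $s=\Omega_K(d^{1/(6\beta+2)})$. On the other hand, $d^{1/\beta}\exp(O_K(\sqrt{\log d}))$ nonadaptive evaluations suffice.*

*Proof.* For the upper bound, use Theorem 4.3(1) with $k=1$. For a unit tensor $T$, isotropy gives

$$\mathbb E\big|\|ST\|^2-1\big|=2\,\mathbb E(1-\|ST\|^2)_+\le2(1-\Phi(z))+o(1).$$

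Choose $z$ large in terms of $K$, and output $\|ST\|$.

For the lower bound, let $G$ be a standard Gaussian tensor and $A$ an independent uniform elementary tensor. Put $L=2K^2+3$, and consider

$$T_0=G/\sqrt N\qquad\text{and}\qquad T_1=T_0+LA .$$

With probability $1-o(1)$ we have $\|T_0\|\le2$, and hence $\|T_1\|>2K^2$. Comparing the output with $2K$ distinguishes these distributions with advantage at least $0.8-o(1)$. Fix the algorithm's random choices so that this advantage is retained.

We may assume $s\le N$ and that exactly $s$ independent queries are made, since dependent queries give no information. Let $R^{(1)},\dots,R^{(s)}$ be their Gram–Schmidt orthonormalization. The transcript is equivalent to the numbers $y_l=\sqrt N\langle R^{(l)},T\rangle$, and $R^{(l)}$ is determined by $y_1,\dots,y_{l-1}$.

Under $T_0$, the $y_l$ are independent standard Gaussians. Call this law $\mathbb P_0$. Under $T_1$, given $A$ and the past, $y_l$ is a standard Gaussian shifted by $L\sqrt N\langle R^{(l)},A\rangle$. Call this law $\mathbb P_A$.

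Modify $\mathbb P_A$ by turning off the shifts just before their cumulative squared modulus would exceed $1/100$. The modified law has relative entropy at most $1/100$ with respect to $\mathbb P_0$. By Pinsker's inequality, their total variation distance is at most $1/10$. The modified law agrees with $\mathbb P_A$ on the event $L\sqrt N\|\Pi A\|\le1/10$, where $\Pi$ projects onto the span of all queries. Therefore

$$\operatorname{TV}(\mathbb P_0,\mathbb P_A)\le\tfrac1{10}+\mathbb P_0\big(L\sqrt N\|\Pi A\|>\tfrac1{10}\big).$$

Under $\mathbb P_0$, the projector $\Pi$ is independent of $A$. Averaging over $A$ and applying (7.2) gives

$$0.8-o(1)\le0.1+10LC\,\big(s^{6\beta+2}/d\big)^{1/(4\beta)},$$

which proves the lower bound. ∎

## 8 Conclusions

On skew-symmetric tensors, the Khatri–Rao sketch needs only polynomial oversampling in the order: $d^{1+o(1)}$ over $\mathbb R$ and $d^{1/2+o(1)}$ over $\mathbb C$. For $m\ge2d$ and $k\le m^2$, no isotropic elementary sketch improves on this. The same limit applies to the flattening and the chisel of [17], in the worst case over generic inputs.

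Two gaps remain. Theorem 6.2 determines the embedding exponent for independent Gaussian rows, but dependent rows might come closer to Corollary 6.1. For adaptive norm estimation, the optimal exponent is only known to lie between $1/(6\beta+2)$ and $1/\beta$. None of the lower bounds applies to sketches whose rows are not elementary.
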